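# Superlinear Lower Bounds for Formula Balancing with Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that arithmetic formulas cannot be balanced in linear size over any field. Every formula of size $S$ has an equivalent one of depth $O(\log S)$ and size $O(S^{1+\varepsilon})$, but the case $\varepsilon=0$ has remained open for formulas that can cancel terms. Our hard instances are the scalar MinMax recurrence and its ordinary linear counterpart, both of which have formulas of size $2n$. First, every arithmetic formula of depth $D$ for the linear recurrence has size $\Omega(n\log n/\log D)$. This is optimal for $(\log n)^{1+\delta}\le D\le n$. Second, at logarithmic depth the size stays superlinear when division is allowed. Third, the bound $\Omega(n\log n/\log D)$ holds for the MinMax recurrence over every finite Boolean basis, including bases with XOR. It follows that a linear recurrence takes at least $\log n+(1-o(1))\log\log n$ rounds of additions, subtractions and multiplications. It also follows that $n$-bit addition has depth $\log n+(1+o(1))\log\log n$ over the full binary basis.

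## 1 Introduction

Making a formula shallow competes with keeping it small. *Classical balancing* [2, 3] reaches logarithmic depth at a polynomial cost in size. *Near-linear balancing*, due to Bshouty, Cleve and Eberly [4] and simplified by Bonet and Buss [5], turns size $S$ into size $S^{1+\varepsilon}$ and depth $2^{O(1/\varepsilon)}\log S$. Fournier et al. [6] refine this for formulas of small degree. These results leave open whether a constant factor in size is enough.

The published negative answers restrict the gates. *Monotone bounds* [7, 8] forbid cancellation. In particular, Commentz-Walter [7] shows that monotone formulas of logarithmic depth for the carry bit of an addition have size $\Omega(n\log n)$. *De Morgan bounds* [9, 10] allow negation, but they cover neither XOR nor subtraction. *General formula bounds* [11–13] tolerate cancellation, but they ignore depth, and so they cannot give a superlinear bound for a function that has a linear-size formula. To our knowledge, no superlinear lower bound on balancing has been published over any field or over the full binary basis.

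The *MinMax recurrence* of Ronca [1] gives a test case for detecting depth despite cancellation. Its scalar form and its linear counterpart are

$$x_t=\max\{\min\{a_t,x_{t-1}\},\,b_t\}\qquad\text{and}\qquad x_t=a_t\,x_{t-1}+b_t .$$

As in [1, Theorems 3 and 9], a step can act exactly as an *identity* or as a *reset*. There, identities carry a state and its derivative over any distance, whichever min/max graph evaluates the recurrence. Here, they let us delete any set of steps and keep an instance of the same problem. Resets show that the order of the remaining steps still matters.

A formula for the recurrence must therefore tell which of any two steps comes first. We show that a shallow formula cannot do so if it reads each step only a few times.

**Overview.** We classify steps by the *shape* of the subtree that their leaves span (§3), and bound how many steps can share a shape.

- *Arithmetic formulas (§4).* Over every field, depth $D$ requires size $\Omega(n\log n/\log D)$ (Theorem 1). With division it requires size $\Omega(n\sqrt{\log n/\log D})$ (Theorem 2). In both models, linear size forces depth $n^{\Omega(1)}$.
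- *Boolean formulas (§5).* The bound of Theorem 1 also holds for arbitrary Boolean gates of bounded fan-in (Theorem 3).
- *Tightness and parallel time (§6).* Theorems 1 and 3 are optimal from depth $(\log n)^{1+\delta}$ on (Theorem 4). They add $(1-o(1))\log\log n$ to the fan-in bound $\log n$ on circuit depth, cf. [16]. For addition, this matches the second-order term of Grinchuk's construction [17] (Theorem 5).

The hard functions are classical: they are Horner's scheme and the function of [7]. Classifying variables by how they sit in a formula goes back to Hodes and Specker [12] and Pudlák [13]. Combining a sunflower-type selection with a rank bound is familiar from linear circuits [14], and we use the reverse chain rule of [15].

The main body gives the statements and the ideas. Complete proofs of the lower bounds are in Appendices A–D.

## 2 Preliminaries

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. For sets of integers, $X<Y$ means that every element of $X$ is smaller than every element of $Y$.

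**Formulas.** A *formula* is an ordered rooted tree whose leaves are variables or constants and whose other nodes are *gates*. Its *size* is the number of variable leaves. The *level* of a node is its distance from the root, and the *depth* is the largest level. Every node counts as lying below itself, and $\operatorname{lca}$ denotes the lowest common ancestor.

**Gates.** An *arithmetic formula* over a field $\mathbb K$ has binary gates $+,-,\times$ and arbitrary constants from $\mathbb K$. It computes a formal polynomial. A *rational formula* may also divide by any subformula that is not identically zero. A *Boolean $k$-formula*, for $k\ge2$, may use any Boolean function of at most $k$ arguments as a gate. For the first two models we put $k=2$.

**Circuits.** A *circuit* may reuse the value of a gate. A single-output circuit of depth $D$ unfolds into a formula of depth $D$ and size at most $k^D$.

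## 3 Model

**Definition 1.** *Step* $t$ consists of the variables $a_t,b_t$.

- The *MinMax recurrence* $M_n$ is the Boolean function $x_n$, where $x_0=0$ and $x_t=(a_t\wedge x_{t-1})\vee b_t$.
- The *linear recurrence* $L_n$ is the polynomial $x_n$, where $x_0=0$ and $x_t=a_tx_{t-1}+b_t$.

A formula *computes a recurrence on* $I\subseteq[n]$ if it computes the last state of the linear recurrence run over the steps of $I$ in increasing order, from some constant initial state.

Both functions have formulas of size at most $2n$. In both, the assignment $(a_t,b_t)=(1,0)$ is the *identity*, and $(0,v)$ is the *reset to* $v$. Two facts are immediate.

**Fact 1 (Deletion).** *Let $F$ compute a recurrence on $I$, and let $\emptyset\ne J\subseteq I$. Give arbitrary constant values to some steps before $\min J$, and set all other steps outside $J$ to the identity. Then $F$ computes a recurrence on $J$.*

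**Fact 2 (Order).** *If $F$ computes a recurrence on $I$ and $i,j\in I$, then $\partial_{b_i}\partial_{a_j}F\neq0$ if and only if $i<j$.*

We apply Fact 1 only to formulas without division. Fact 2 holds because $\partial_{b_i}F=\prod_{u\in I,\,u>i}a_u$.

**Definition 2.** Let $\ell_1(i),\dots,\ell_t(i)$ be the leaves of step $i$ from left to right. For a node $u$, put

$$E_i(u)=\{e:\ell_e(i)\text{ lies below }u\}.$$

Step $i$ is *present* at $u$ if $E_i(u)\neq\emptyset$. A gate is a *fork* of $i$ if $i$ is present at two or more of its children. The *shape* of $i$ consists of $t$ and, for each $e<t$:

- the level of $\operatorname{lca}(\ell_e(i),\ell_{e+1}(i))$;
- the positions of the children of that gate below which these two leaves lie.

**Example 1.** Consider the formula

$$L_4=(b_1a_2+b_2)(a_3a_4)+(b_3a_4+b_4).$$

Steps 2 and 3 have two leaves each, but their forks are at levels 2 and 0, so their shapes differ. Step 4 has three leaves, with forks at levels 0 and 1. ∎

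Steps of equal shape play the same role wherever they meet.

**Lemma 1 (Alignment).** *Let steps $i$ and $j$ have the same shape and both be present at $u$. Then $E_i(u)=E_j(u)$. If $u$ is a fork of $i$, then it is a fork of $j$, and $E_i(w)=E_j(w)$ for every child $w$ of $u$.*

## 4 Arithmetic Formulas

We begin with the main result.

**Theorem 1.** *Let $\mathbb K$ be any field and let $n\ge4$. Every arithmetic formula of depth $D$ for $L_n$ has size at least*

$$\frac{n\log(n/2)}{60\log D}.$$

*Proof sketch.* By Fact 1 we may keep only steps of one shape, each with at most $m$ leaves. Suppose that a product gate has large disjoint sets of steps in its two factors. Then either one factor is constant on its early steps, or those steps can make it zero. Either way, many steps survive and each loses a leaf. A fork shared by many steps can also be made common to all of them.

These reductions can occur fewer than $2m$ times. When neither applies, there are $4m$ steps that are multiplied with one another only at their common forks. The matrix of their mixed derivatives then has too small a rank for Fact 2. The full proof is in Appendix B. ∎

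### 4.1 Formulas with Division

Setting a factor to zero is unsafe when the formula may divide by it elsewhere. The next proof makes no substitutions, at the cost of a square root.

**Theorem 2.** *Let $\mathbb K$ be any field and let $n\ge4$. Every rational formula of depth $D$ for $L_n$ has size at least*

$$\frac n2\sqrt{\frac{\log(n/2)}{5\log(4D)}}.$$

*Proof sketch.* For steps of one shape, the chain rule gives $\partial_{b_i}\partial_{a_j}F=\beta_i^\top K_{ij}\alpha_j$, with vectors of length at most $m$ and with $K_{ij}=K_{ji}$. There are large sets $X<Y$ such that $K_{ij}$ is constant on $X\times Y$. Fact 2 then forces the vectors of $X$ or of $Y$ to span a smaller space. This can happen at most $2m$ times. The full proof is in Appendix C. ∎

Since $L_n$ has a formula of size at most $2n$, the two theorems answer the balancing question.

**Corollary 1.** *Over every field, with or without division, formulas of size $S$ cannot in general be converted into formulas of size $O(S)$ and depth $S^{o(1)}$.*

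## 5 Boolean Formulas

For Boolean gates, resets take the place of derivatives.

**Theorem 3.** *Let $n\ge4$. Every Boolean $k$-formula of depth $D$ for $M_n$ has size at least*

$$\frac{n\log(n/2)}{12\log\big(k(D+2)\big)}.$$

*Proof sketch.* Set every step to the identity. For each step, record its shape and the nodes whose values change when that step alone is reset. A Boolean wire either passes a change on or loses it, so the record of a step with $m$ leaves takes $O(m\log(kD))$ bits. Two steps with equal records can exchange their reset values without affecting the output. But $M_n$ returns the later reset, so all records are distinct. The full proof is in Appendix D. ∎

**Example 2.** Two-valued wires are essential. The identity and the two resets form a monoid with three elements. With arbitrary gates on three-valued wires, multiplying in this monoid along a balanced tree evaluates $M_n$ in size $2n$ and depth $\log n+O(1)$. ∎

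## 6 Tightness and Parallel Time

The matching upper bound is the usual blocked scan, cf. [4, 7].

**Theorem 4.** *Fix $\delta>0$ and $k\ge2$, and let $(\log n)^{1+\delta}\le D\le n$. The least size of an arithmetic formula of depth at most $D$ for $L_n$ is $\Theta(n\log n/\log D)$. The same holds for Boolean $k$-formulas for $M_n$.*

*Proof.* The lower bounds are Theorems 1 and 3. For the upper bounds, read $+,\times$ as $\vee,\wedge$ in the Boolean case.

Split the steps into at most $w$ intervals of length at most $\lceil n/w\rceil$. For the $p$-th interval, compute the product $A_p$ of its variables $a_t$ by a balanced tree. Compute its recurrence $B_p$ from state $0$ recursively. Then run the recurrence on the pairs $(A_p,B_p)$, which adds at most $2w$ to the depth. A single step is computed by $b_t$.

The recursion has $h=\lceil\log_w n\rceil$ levels, and each reads every $a_t$ at most once. So the size is at most $n(h+1)$ and the depth is at most $\lceil\log n\rceil+2wh$. Take $w=\lfloor D/(4\lceil\log n\rceil)\rfloor$. For large $n$ the depth is at most $D$, and $\log w=\Omega_\delta(\log D)$. ∎

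Write $\lambda(n)=\log\log n-\log\log\log n$.

**Theorem 5.** *Consider circuits of fan-in two and unrestricted size.*

1. *Over every field, computing $L_n$ with $+,-,\times$ requires depth $\log n+\lambda(n)-O(1)$.*
2. *With division as well, it requires depth $\log n+\frac12\lambda(n)-O(1)$.*
3. *Over the basis of all binary Boolean gates, the depth of $n$-bit addition lies between $\log n+\lambda(n)-O(1)$ and $\log n+\log\log n+O(1)$.*

*Proof.* For the lower bounds we may assume that the depth satisfies $D\le2\log n$. The unfolded formula has size at most $2^D$. Taking logarithms in Theorems 1 and 2 gives the first two claims, and Theorem 3 gives the bound $\log n+\lambda(n)-O(1)$ for $M_n$.

When the $t$-th bits of two summands are $a_t\vee b_t$ and $b_t$, the carries satisfy $x_t=(a_t\wedge x_{t-1})\vee b_t$. So an adder of depth $D$ yields a circuit of depth $D+1$ for $M_n$.

The upper bound is Grinchuk's theorem [17], which states that $n$-bit addition has circuits of depth $\log n+\log\log n+O(1)$ over $\{\wedge,\vee,\neg\}$. ∎

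## 7 Conclusion

Subtraction, division and XOR do not make formula balancing possible in linear size. A single scalar recurrence is already an obstruction, because its steps can be deleted freely but cannot be exchanged.

**Limitations.**

1. At depth $O(\log n)$, Theorems 1 and 3 fall short of the $O(n\log n)$ upper bound by a factor of $\log\log n$. We do not know whether the square root in Theorem 2 is necessary.
2. We do not decide whether some other arithmetic formula requires a polynomial blow-up.
3. For the arithmetic depth of $L_n$, the best upper bound we know is $\log n+O(\sqrt{\log n})$, by the method of [18]. Theorem 5 does not close this gap.

# Appendices

## A Shapes

**Proof of Lemma 1.** We use induction on the level of $u$. At the root, both sets equal $[t]$.

Suppose that $E_i(u)=E_j(u)=E$ at a gate $u$ of level $h$. The set $E$ is an interval. For $e,e+1\in E$, the corresponding two leaves of either step lie below different children of $u$ exactly when their lowest common ancestor has level $h$. In that case the shape names the two children.

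If this happens for some $e$, then $u$ is a fork of both steps, and both distribute $E$ among the children in the same way. Otherwise $u$ is a fork of neither, and each step sends all of $E$ to a single child. In both cases the two sets agree at every child where both steps are present. ∎

**Lemma 2.** *Let a formula of size $S$, depth $D\ge1$ and fan-in at most $k$ compute $L_n$ or $M_n$, and put $m=\lfloor2S/n\rfloor$. Then at least $n/2$ steps have at most $m$ leaves, and these steps have at most $(k^2D)^m$ different shapes.*

*Proof.* Fewer than $n/2$ steps have more than $2S/n$ leaves. Every step has a leaf, since the output depends on every $b_t$. There are at most $(k^2D)^{t-1}$ shapes with $t$ leaves, and the sum of these numbers over $1\le t\le m$ is at most $(k^2D)^m$. ∎

## B Arithmetic Formulas (Proof of Theorem 1)

A polynomial identity remains true over an extension field, so we assume that $\mathbb K$ is algebraically closed. A gate *joins* two distinct steps if one is present at its left child and the other at its right child.

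**Lemma 3.** *Let an arithmetic formula $F$ compute a recurrence on $I$, and let $J\subseteq I$ have $4m$ elements. Then at least $m$ product gates join two steps of $J$.*

*Proof.* Let $U_g,V_g$ be the two inputs of a product gate $g$. Induction on the formula gives polynomials $\omega_g$ such that, for all variables $y,z$,

$$\partial_y\partial_zF=\sum_{\text{product gates }g}\omega_g\,\big(\partial_yU_g\,\partial_zV_g+\partial_yV_g\,\partial_zU_g\big).\tag{1}$$

List $J$ as $i_1<j_1<\dots<i_{2m}<j_{2m}$. Consider the matrix whose $(p,q)$ entry is $\partial_{b_{i_p}}\partial_{a_{j_q}}F$. By Fact 2 it is triangular with nonzero diagonal, so it has rank $2m$ over the field of rational functions.

By (1), it is a sum of matrices of rank at most two, one for each product gate. The matrix of $g$ is zero unless $g$ joins two steps of $J$. ∎

Call a pair $(F,I)$ *aligned* if $F$ is an arithmetic formula computing a recurrence on $I$, its variables all belong to steps of $I$, and these steps all have the same shape. If each step has $t$ leaves, then each has $t-1$ forks.

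A fork is *common* if it is a fork of every step of $I$. Every step has the same number $q\le t-1$ of forks that are not common.

**Lemma 4.** *Let $m,D\ge1$ and $Q=64m^3D$. Every aligned pair with depth at most $D$ and $t\le m$ satisfies $|I|\le(2Q)^{t+q}$.*

*Proof.* Take a counterexample with $t+q$ minimal, and put $N=|I|$. Since $t\ge1$, we have $N>2Q$. Call a set of steps *large* if it has at least $N/Q$ elements.

By minimality, no aligned pair with the same bounds $m,D$ has both a smaller value of $t+q$ and at least $N/(2Q)$ steps. We use this to prove two claims.

*Claim 1. If a gate is a fork of some step but is not common, then the set of steps present at it is not large.*

Let $I'$ be that set. By Lemma 1, the gate is a fork of every step of $I'$. Set all other steps to the identity. This gives an aligned pair on $I'$ with the same $t$ and a smaller $q$. So $I'$ is not large.

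*Claim 2. If a product gate $g$ is a fork of no step, then it has a child at which the set of present steps is not large.*

Suppose that the sets $P,P'$ of steps present at its children $u,u'$ are both large. They are disjoint, since $g$ is not a fork.

Let $\tau$ be the first time by which at least half of one of the two sets has appeared, and say that this set is $P$. Put

$$X=\{i\in P:i\le\tau\},\qquad Y=\{j\in P':j>\tau\}.$$

Then $X<Y$, and both sets have at least $N/(2Q)$ elements. Set every step outside $X\cup Y$ to the identity. Now $u$ computes a polynomial $U$ in the variables of $X$ alone. There are two cases.

- If $U$ is constant, replace the subformula at $u$ by that constant, and set the steps of $Y$ to the identity. The result computes a recurrence on $X$.
- If $U$ is not constant, it has a zero over $\mathbb K$. Assign such a zero to the variables of $X$, and replace the subformula at $g$ by $0$. Since $X<Y$, the result computes a recurrence on $Y$ by Fact 1.

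In either case, Lemma 1 shows that all surviving steps lose the leaves with the same nonempty set of indices. Each keeps at least one leaf, since the output depends on it.

The surviving steps still have equal shapes. Indeed, for $e<f$ the level of $\operatorname{lca}(\ell_e,\ell_f)$ is the minimum of the levels recorded for the consecutive pairs between them, and in a binary tree the recorded children are always left and right.

Deleting leaves creates no forks. By Lemma 1, a common fork remains a fork of all surviving steps or of none. So $t$ decreases and $q$ does not increase, which contradicts minimality. This proves Claim 2.

*Counting.* Call a pair of distinct steps *bad* if it is joined by a product gate that is not a common fork. By the two claims, such a gate has a child at which the set of present steps is not large. Hence every bad pair can be named $\{i,j\}$ so that $j$ is present at such a child and $i$ is present at its parent.

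Step $i$ is present at no more than $mD$ gates, which have at most $2mD$ children. So there are at most $2mDN^2/Q$ bad pairs. Since $\binom N2\ge N^2/4$, the fraction of pairs that are bad is at most $8mD/Q=1/(8m^2)$.

A uniformly random set of $4m$ steps contains fewer than $8m^2$ pairs, so its expected number of bad pairs is less than one. Choose such a set $J$ with no bad pair. Every product gate joining two steps of $J$ is then a common fork, and there are at most $m-1$ of these. This contradicts Lemma 3. ∎

**Proof of Theorem 1.** Let the formula have size $S$, and put $m=\lfloor2S/n\rfloor$. By Lemma 2, at least $n/(2(4D)^m)$ steps share a shape with at most $m$ leaves. Set the other steps to the identity. Since $t+q\le2m$, Lemma 4 gives

$$n/2\le(4D)^m\,(128m^3D)^{2m}\le(8mD)^{6m}.$$

We have $D\ge\log n\ge2$, because $S\ge n$.

If $m>D$, then $S\ge nm/2\ge(n\log n)/2$, and we are done. Otherwise $\log(8mD)\le3+2\log D\le5\log D$. Hence $m\ge\log(n/2)/(30\log D)$, and $S\ge nm/2$ gives the bound. ∎

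## C Formulas with Division (Proof of Theorem 2)

Let $F$ be a rational formula of depth $D$ for $L_n$. We work over the field $\mathbb E$ of rational functions in all the variables, and write $F_u$ for the value of node $u$.

Replace every maximal subformula that is identically zero by the constant $0$. Afterwards every multiplication or division gate has two nonzero inputs. So the partial derivative of each gate operation with respect to either argument, evaluated at the inputs of the gate, is nonzero.

Let $\omega_u\ne0$ be the product of these derivatives along the path from $u$ to the root, with $\omega_u=1$ at the root. Let $\Lambda_y$ be the set of leaves labelled by the variable $y$.

**Lemma 5.** *There is a map $\kappa$ from gates to $\mathbb E$ such that, for distinct variables $y,z$,*

$$\partial_y\partial_zF=\sum_{\ell\in\Lambda_y}\ \sum_{\ell'\in\Lambda_z}\omega_\ell\,\omega_{\ell'}\,\kappa(\operatorname{lca}(\ell,\ell')).$$

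*Proof.* For children $u,u'$ of a gate $g$, possibly equal, let $g_{uu'}$ be the corresponding second partial derivative of its operation, evaluated at its inputs. The chain rule gives

$$\omega_u\,\partial_yF_u=\sum_{\ell\in\Lambda_y\text{ below }u}\omega_\ell,\qquad\quad \partial_y\partial_zF=\sum_g\omega_g\sum_{u,u'}g_{uu'}\,\partial_yF_u\,\partial_zF_{u'}.$$

Substitute the first identity into the second. The coefficient of $\omega_\ell\omega_{\ell'}$ is the sum of $\omega_g\,g_{uu'}/(\omega_u\omega_{u'})$ over the common ancestors $g$ of $\ell$ and $\ell'$, where $u$ and $u'$ are the children of $g$ that lead to the two leaves.

Strictly above $\operatorname{lca}(\ell,\ell')$ we have $u=u'$, and this child is determined by the lowest common ancestor. At the lowest common ancestor itself, the term is symmetric in the two children. So the coefficient depends only on $\operatorname{lca}(\ell,\ell')$. ∎

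Fix a set $I$ of steps that share a shape with $t$ leaves. Define $\alpha_i\in\mathbb E^t$ by $\alpha_i[e]=\omega_{\ell_e(i)}$ if $\ell_e(i)$ is labelled $a_i$, and $\alpha_i[e]=0$ otherwise. Define $\beta_i$ in the same way for $b_i$. For distinct $i,j\in I$, Lemma 5 reads

$$\partial_{b_i}\partial_{a_j}F=\beta_i^\top K_{ij}\,\alpha_j,\qquad K_{ij}[e,f]=\kappa\big(\operatorname{lca}(\ell_e(i),\ell_f(j))\big).\tag{2}$$

Put $g_e(i,j)=\operatorname{lca}(\ell_e(i),\ell_e(j))$.

**Lemma 6.** *The matrix $K_{ij}$ is determined by the tuple $(g_1(i,j),\dots,g_t(i,j))$. In particular, $K_{ij}=K_{ji}$.*

*Proof.* This is clear for the diagonal entries, so let $e\ne f$. By Lemma 1, every common ancestor of $\ell_e(i)$ and $\ell_f(j)$ is also an ancestor of $\ell_e(j)$. Therefore $\operatorname{lca}(\ell_e(i),\ell_f(j))$ is the higher of the two nodes $g_e(i,j)$ and $\operatorname{lca}(\ell_e(j),\ell_f(j))$.

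Both nodes lie on the path from the root to $\ell_e(j)$, and the level of the second is fixed by the shape. So the higher one is determined by $g_e(i,j)$. Finally, $g_e(i,j)=g_e(j,i)$. ∎

**Lemma 7.** *Let $X,Y\subseteq I$ be disjoint and nonempty, and let $e\in[t]$. There are $X'\subseteq X$ and $Y'\subseteq Y$, with $|X'|\ge|X|/(3D)$ and $|Y'|\ge|Y|/(3D)$, such that $g_e$ is constant on $X'\times Y'$.*

*Proof.* Let $x(u)$ and $y(u)$ be the fractions of $X$ and of $Y$ whose $e$-th leaf lies below $u$. Write $\bar u$ for the sibling of $u$. The paths to two distinct leaves separate at exactly one gate, so

$$\sum_{u\ne\text{root}}x(u)\,y(\bar u)=1.$$

Some level contributes at least $1/D$ to this sum. On that level, the values of $x$ sum to at most one, and so do those of $y$. Hence the terms with $x(u)<1/(3D)$ contribute at most $1/(3D)$, and the same holds for the terms with $y(\bar u)<1/(3D)$.

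So some node $u$ has $x(u)\ge1/(3D)$ and $y(\bar u)\ge1/(3D)$. Let $X'$ and $Y'$ be the sets of steps that these two fractions count. ∎

For nonempty $J\subseteq I$, put

$$d(J)=\dim\operatorname{span}\{\alpha_i:i\in J\}+\dim\operatorname{span}\{\beta_i:i\in J\}\le2t.$$

**Lemma 8.** *With $R=3(3D)^t$, every nonempty $J\subseteq I$ satisfies $|J|\le R^{d(J)}$.*

*Proof.* We use induction on $|J|$. The case $|J|=1$ is trivial.

Otherwise, split $J$ into an earlier and a later part, each of size at least $|J|/3$. Apply Lemma 7 for $e=1,\dots,t$ in turn. This gives sets $X<Y$, each of size at least $|J|/R$, such that every $g_e$ is constant on $X\times Y$.

By Lemma 6 there is a single matrix $K$ with $K_{ij}=K_{ji}=K$ for all $i\in X$ and $j\in Y$. By (2) and Fact 2,

$$\beta_j^\top K\alpha_i=0\quad\text{and}\quad\beta_i^\top K\alpha_j\ne0\qquad\text{for all } i\in X,\ j\in Y.$$

Suppose that the vectors $\alpha_i$ of $X$ spanned those of $J$, and that the vectors $\beta_j$ of $Y$ spanned those of $J$. The first relation would then give $\beta_p^\top K\alpha_q=0$ for all $p,q\in J$, contradicting the second.

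So one of $X,Y$, call it $Z$, has $d(Z)<d(J)$. By induction, $|J|\le R\,|Z|\le R^{d(Z)+1}\le R^{d(J)}$. ∎

**Proof of Theorem 2.** Let $S$ be the size of $F$, and put $m=\lfloor2S/n\rfloor$. Lemmas 2 and 8 give

$$n/2\le(4D)^m\big(3(3D)^m\big)^{2m}\le(4D)^{5m^2}.$$

The bound follows from $S\ge nm/2$. ∎

## D Boolean Formulas (Proof of Theorem 3)

Let $F$ be a Boolean $k$-formula of depth $D$ for $M_n$. The *base input* sets every step to the identity. A node *flips* on an input if its value differs from its value on the base input.

The *response* $\rho_i(u)\subseteq\{0,1\}$ is the set of values $v$ such that $u$ flips when step $i$ is reset to $v$ and all other steps are the identity.

A *segment* of step $i$ is the set of all nodes with one given nonempty value of $E_i$. It is a path whose bottom node is a leaf or a fork of $i$, and whose other nodes are not forks of $i$. A step with $t$ leaves has at most $2t-1$ segments. The sets $E_i$ that name them are determined by the shape.

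Let $w$ and its parent $u$ lie in one segment of $i$. When only step $i$ varies, the other children of $u$ are constant. So $u$ is a unary Boolean function of $w$, and $\rho_i(u)$ equals either $\rho_i(w)$ or $\emptyset$. Going up a segment, the response is therefore constant until it becomes empty, and then it stays empty.

The *profile* of a step consists of its shape and, for each segment:

- the level of its bottom node;
- the response at its bottom node;
- the number of its nodes with nonempty response.

The profile of $i$ determines $\rho_i(u)$ from $E_i(u)$ and the level of $u$. The number of profiles with at most $m$ leaves is at most

$$(k^2D)^m\big(4(D+2)^2\big)^{2m}\le\big(k(D+2)\big)^{6m}.\tag{3}$$

**Lemma 9 (Exchange).** *Distinct steps have distinct profiles.*

*Proof.* Suppose that steps $i<j$ have the same profile. Reset step $i$ to $v$ and step $j$ to $v'$, and set all other steps to the identity. Let $\varphi_u(v,v')\in\{0,1\}$ indicate whether $u$ flips on this input.

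We show, from the leaves upwards, that $\varphi_u$ is symmetric in $v,v'$ at every node where both steps are present. Such a node is a gate, and by Lemma 1 one of the following cases holds.

*Case 1: at each child of $u$, both steps are present or neither is.* The value of each child is then symmetric by induction, or constant. So $\varphi_u$ is symmetric.

*Case 2: step $i$ is present only at a child $w$, and step $j$ only at a different child $w'$.* Here $E_i(w)=E_i(u)=E_j(u)=E_j(w')$, and the two children have the same level. Equality of the profiles gives

$$\rho_i(w)=\rho_j(w')=:\rho\qquad\text{and}\qquad\rho_i(u)=\rho_j(u).$$

The other children keep their base values. So there is a Boolean function $\gamma$, which maps the flips of $w$ and $w'$ to the flip of $u$, such that

$$\varphi_u(v,v')=\gamma\big([v\in\rho],\,[v'\in\rho]\big),$$

where brackets denote truth values.

If $\rho=\emptyset$, then $\varphi_u$ is constant. Otherwise choose $v_0\in\rho$. Resetting only step $i$ to $v_0$, and then only step $j$, shows that

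$$\gamma(1,0)=[v_0\in\rho_i(u)]=[v_0\in\rho_j(u)]=\gamma(0,1).$$

So $\gamma$ is symmetric, and hence so is $\varphi_u$.

Both steps are present at the root, so the output is symmetric in $v,v'$. But the output of $M_n$ on this input is $v'$, a contradiction. ∎

**Proof of Theorem 3.** Let $S$ be the size of $F$, and put $m=\lfloor2S/n\rfloor$. By Lemma 2, at least $n/2$ steps have at most $m$ leaves. Their profiles are distinct by Lemma 9, so (3) gives

$$n/2\le\big(k(D+2)\big)^{6m}.$$

The bound follows from $S\ge nm/2$. ∎
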